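# Exploring Between the Corners: Optimal Movement for Graph-Structured Objectives with Unimodal Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, Mansour and Mohri (2026) tune $k$ continuous knobs against $k$ noisy criteria while paying for the $\ell_1$ distance moved. Their lazy algorithm has optimal prediction regret $\tilde O(k\sqrt T)$ and moves $\tilde O(k^2)$, exactly as it would with binary knobs. We ask how much movement continuity can save. For polynomial features and unimodal total losses, a class that contains all convex ones, we determine the trade-off between regret and movement up to logarithmic factors. With quadratic features, optimal prediction regret takes movement $\tilde\Theta(k^{3/2})$ and $\tilde\Theta(k^{2/3})$ switches. With movement price $\lambda$, the minimax regret at long horizons is
$$\tilde\Theta\big(k\sqrt T+k^{5/4}\lambda^{1/2}T^{1/4}+\lambda k\big).$$
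The exponents are the same on graphs of bounded degree. If the optimum of a quadratic loss is interior, movement $\tilde O(k)$ suffices.

## 1 Introduction

A deployed learning system is governed by many thresholds, rates and budgets, and changing them is costly. Cortes, Mansour and Mohri (2026), henceforth CMM, model this as a bandit problem on $[0,1]^k$. Each of $k$ criteria is linear in known features of a few knobs, every criterion is observed with noise, and movement costs $\lambda$ per unit of $\ell_1$ distance.

For bounded feature dimension, CMM prove regret $\tilde O(k\sqrt T+\lambda k^2)$. The second term counts $\tilde O(k)$ updates, each of which may cross the whole cube. Their asynchronous variant has $\lambda k$ in its place on bounded-degree graphs, under a regularity condition on the algorithm's own confidence bound (their Assumption A).

The $k^2$ bound never uses the feature that distinguishes this model from a binary one: the learner can stand *between* configurations. Suppose that $m$ promising states each carry information about different criteria. Must the learner visit all of them, or can it learn about them together from near their average?

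Averaging is safe when averages of good states are good, a property we call unimodality. For features of degree $q$, we show that working near the average of $m$ states loses a factor $m^{2q-1}$ in information. It saves a factor $m$ in the number of stops and a further $\sqrt m$ in the distance between stops. A tour is long only when each stop informs few criteria, and then the regret budget tolerates an information loss of up to $k$. For quadratics this gives $m=k^{1/3}$, and movement falls by $\sqrt k$. We prove that this accounting is optimal.

**Contributions.** First, we give an algorithm that realizes the trade-off on any dependency graph (Theorem 4). Second, we prove matching lower bounds for movement and switches (Theorem 6), which determine the minimax regret (Corollary 7). Third, we show that further structure helps: interior optima remove the penalty for quadratics (Theorem 8), and exact convexity allows arbitrary features (Theorem 9). The table gives the cost of prediction regret $\tilde O(k\sqrt T)$ for bounded feature dimension, up to logarithms. All rows after the first are tight.

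| Setting | Movement | Switches |
|---|---|---|
| Lazy algorithm of CMM | $k^2$ | $k$ |
| Unimodal, degree $q\ge2$ | $k^{2-3/(4q-2)}$ | $k^{1-1/(2q-1)}$ |
| Unimodal, quadratic | $k^{3/2}$ | $k^{2/3}$ |
| Linear, or quadratic with interior optimum | $k$ | $1$ |

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the algorithm and the lower bounds, and Section 5 treats exactly convex losses.

## 2 Related Work

**Linear bandits with few switches.** The determinant trigger of Abbasi-Yadkori et al. (2011), on which CMM build, switches about once per parameter, up to logarithms. So do methods based on elimination and experimental design (Lattimore et al., 2020; Ruan et al., 2021). We use the standard elimination scheme, but our designs have polynomially fewer support points than there are parameters. To our knowledge, $\tilde O(k^2)$ was the best unconditional movement bound at optimal regret in this model, even for convex quadratics.

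**Movement costs.** Adversarial bandits have been studied with unit switching costs (Dekel et al., 2014), metric costs (Koren et al., 2017) and per-item costs (Dong and Tan, 2024). There, movement changes the exponent of $T$. For stochastic bandits with independent arms, Simchi-Levi and Xu (2019) relate switching budgets to a shortest tour of the arms. Our learner need not visit the candidates at all.

**Borrowed tools.** Probing many directions at once goes back to Spall (1992). The linear case of our compression step is close in spirit to the plank theorem of Ball (1991). We also use greedy designs (Wynn, 1970), Maurey's averaging argument, and the small-ball method (Koltchinskii and Mendelson, 2015). The lower bound uses Kashin-type embeddings (Litvak et al., 2005) and their tensor powers (Indyk and Szarek, 2010). Theorem 9 combines optimism with the contraction step of Frank and Wolfe (1956), an idea also central to kernel methods for convex bandits (Bubeck et al., 2017).

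## 3 Problem Setup

### 3.1 Graph-structured loss

The state space is $\mathcal S=[0,1]^k$. Criterion $i$ has mean loss $\mu_i(s)=\langle\phi_i(s),\theta_i\rangle$. The known map $\phi_i$ takes values in $\mathbb R^{d_i}$ and depends only on the neighborhood $\mathcal N(i)$ of $i$ in a dependency graph. We assume $\|\phi_i(s)\|_2\le1$ on $\mathcal S$ and $\|\theta_i\|_2\le1$. At round $t$, the learner plays $s_t$ and observes each $\mu_i(s_t)$ with conditionally centered, 1-sub-Gaussian noise. The noise may be correlated across criteria.

Except in Section 5.2, the features are polynomials of degree at most $q$. The main example is the pairwise quadratic basis of CMM, which consists of $1,s_i,s_i^2$ and of $s_j,s_is_j$ for the neighbors $j$ of $i$, suitably rescaled.

**Notation.** Let $D=\sum_id_i$ and $d=\max_id_i$. Write $v^{\otimes2}=vv^\top$ and $\|v\|_V^2=v^\top Vv$. The symbol $\tilde O$ hides constants and powers of $\log(2kdT)$ that depend only on $q$.

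### 3.2 Objective

Let $L=\sum_i\mu_i$, let $s^*$ minimize $L$, and put $\operatorname{gap}(s)=L(s)-L(s^*)\le2k$. Given an initial state $s_0$, define
$$\mathsf{Pred}=\sum_{t\le T}\operatorname{gap}(s_t),\qquad \mathsf{Move}=\sum_{t\le T}\|s_t-s_{t-1}\|_1,\qquad \mathsf{Reg}=\mathsf{Pred}+\lambda\,\mathsf{Move}.$$
Let $\mathsf{Sw}$ be the number of rounds with $s_t\ne s_{t-1}$.

### 3.3 Unimodal losses

**Definition (Unimodality).** The loss $L$ is *$\kappa$-unimodal* if $\operatorname{gap}(x)\le\kappa\max_a\operatorname{gap}(s^a)$ whenever $x$ is a convex combination of finitely many states $s^a$.

The case $\kappa=1$ is quasi-convexity and includes every convex $L$. The condition also holds if $g\le\operatorname{gap}\le\kappa g$ for some convex $g$. It concerns the total loss only, so individual criteria may be non-convex.

## 4 Algorithm: Barycentric Elimination

### 4.1 Algorithm Description

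The algorithm has one parameter $r\ge1$, the factor by which prediction regret may exceed the optimal rate. It does not need to know $\kappa$. Set
$$p=\frac1{2q-1},\qquad M=(r^2k)^p.$$
Let $N$ be the least power of two with $N>2D\log(1+NT)$, and let $B=2D\log(1+NT)$. Both are $\tilde O(D)$. Let $R=\lceil C_q(d+\log(kN))\rceil$ for a large constant $C_q$, and let $b=4\sqrt{\log(kNR)}$.

Given a nonempty compact set $P\subseteq\mathcal S$ of candidates, a **tour** is built as follows.

1. *List informative states.* Define
$$W_{i,n}=\frac IT+\sum_{a\le n}\phi_i(s^a)^{\otimes2},\qquad F_n(s)=\sum_i\min\big\{1,\|\phi_i(s)\|^2_{W_{i,n}^{-1}}\big\},$$
and choose $s^{n+1}\in\arg\max_PF_n$ for $0\le n<N$.

2. *Form groups.* For each *level* $n\in\{1,2,4,\dots,N\}$, let $m_n$ be the largest power of two not exceeding $\min\{n,\max\{1,(r^2n/d)^p\}\}$. Split $s^1,\dots,s^n$ uniformly at random into groups of size $m_n$.

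3. *Compress each group.* For a group with mean $\bar s$, put
$$X(u)=\bar s+\tau_n\sum_{a\in\text{group}}u_a(s^a-\bar s),\qquad \tau_n=\frac1{2bm_n}.$$
Draw independent standard Gaussian vectors $u^1,\dots,u^R$. The group's *probes* are the points $X(lu^j/q)$ for $1\le j\le R$ and $0\le l\le q$.

The tour visits the probes level by level. Its weight distribution $\pi$ is uniform over levels and uniform over the probes within a level. Steps 2 and 3 are redrawn until the conclusions of Lemma 3 hold. Those conclusions involve only known quantities, and they define the numbers $K$ and $w$ used below.

> **Algorithm 1 (Barycentric Elimination).** Set $P_0=\mathcal S$. For $\ell=0,1,\dots$, until round $T$:
>
> 1. Build a tour for $P_\ell$ and set $T_\ell=2^\ell K$.
> 2. Follow the tour, playing each probe $x$ for $\lceil T_\ell\pi(x)\rceil$ consecutive rounds.
> 3. Estimate each $\theta_i$ from this phase by ridge regression with regularizer $I$. Let $\hat L_\ell$ be the resulting total loss.
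> 4. Set $P_{\ell+1}=\{s\in P_\ell:\hat L_\ell(s)\le\min_{P_\ell}\hat L_\ell+2\varepsilon_\ell\}$.

Here $\varepsilon_\ell=\beta w/\sqrt{T_\ell}$ and $\beta=1+\sqrt{2\log(kT^2)+\log(1+T)}$.

### 4.2 Theoretical Analysis

#### 4.2.1 Key Lemmas

The first lemma is the usual determinant argument.

**Lemma 1 (Greedy List).** *For $1\le n\le N$ and $s\in P$, we have $F_n(s)\le B/n$.*

*Proof.* For every $a\le n$, $F_n(s)\le F_{a-1}(s)\le F_{a-1}(s^a)$. Since $\min\{1,z\}\le2\log(1+z)$, the matrix determinant lemma gives
$$nF_n(s)\le2\sum_i\log\det(TW_{i,n})\le2D\log(1+nT)\le B.\qquad\square$$

The next lemma is the main tool. The number of probes does not depend on the size of the group they replace.

**Lemma 2 (Compression).** *Consider a group of $m$ states, compressed as in Step 3 with any step $0<\tau\le m^{-1/2}$. With probability at least $1-1/(16N)$, for all $i$,*
$$\frac1R\sum_{j=1}^R\sum_{l=0}^q\phi_i\big(X(lu^j/q)\big)^{\otimes2}\ \succeq\ c_q\,\tau^{2q}\sum_{a\in\text{group}}\phi_i(s^a)^{\otimes2},$$
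*where $c_q>0$ depends only on $q$.*

*Proof.* Fix $i$ and $\theta\in\mathbb R^{d_i}$. Split the polynomial $f(u)=\langle\theta,\phi_i(X(u))\rangle$ into homogeneous parts $f_0,\dots,f_q$. If $\mathbf e_a$ is the $a$th basis vector, then $X(\mathbf e_a/\tau)=s^a$, so
$$\langle\theta,\phi_i(s^a)\rangle=\sum_{e=0}^q\tau^{-e}f_e(\mathbf e_a).$$

*Extrapolation.* Let $u$ be standard Gaussian and let $\mathrm{He}_e$ be the monic Hermite polynomial of degree $e\ge1$. Gaussian integration by parts gives
$$\mathbb E[f_e(u)\,\mathrm{He}_e(u_a)]=\mathbb E[\partial_a^ef_e(u)]=e!\,f_e(\mathbf e_a).$$
The variables $\mathrm{He}_e(u_a)/\sqrt{e!}$ are orthonormal as $a$ varies. Bessel's inequality therefore gives $\sum_af_e(\mathbf e_a)^2\le\mathbb Ef_e^2$. For $e=0$, the same sum equals $mf_0^2\le\tau^{-2}f_0^2$. Hence
$$\sum_a\langle\theta,\phi_i(s^a)\rangle^2\le(q+1)\,\tau^{-2q}\sum_e\mathbb Ef_e^2.\tag{1}$$

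*Sampling.* Gaussian hypercontractivity gives $\mathbb Ef_e^4\le9^q(\mathbb Ef_e^2)^2$. By the Paley–Zygmund inequality, the event $\{f_e^2\ge\frac12\mathbb Ef_e^2\}$ has probability at least $9^{-q}/4$.

We can write $f_e(u)=\langle\theta,\psi_{i,e}(u)\rangle$ for a fixed map $\psi_{i,e}$ into $\mathbb R^{d_i}$. As $\theta$ varies, these events are preimages of unions of two halfspaces, so they form a class of VC dimension $O(d)$. Apply the VC uniform convergence theorem with a union bound over $i$ and $e$. With the stated probability, every such event contains at least a fraction $9^{-q}/8$ of the $u^j$. Then, for all $i,e,\theta$,
$$\mathbb Ef_e^2\le\frac{16\cdot9^q}R\sum_jf_e(u^j)^2.\tag{2}$$

*Interpolation.* Since $f(tu)=\sum_et^ef_e(u)$, inverting a fixed Vandermonde matrix gives $\sum_ef_e(u)^2\le C'_q\sum_lf(lu/q)^2$ for every $u$. Combining this with (1) and (2) proves the lemma. $\square$

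**Lemma 3 (Short Tours).** *There are bounds $K=\tilde O(d^2(1+k/M))$ and $w=\tilde O(rD)$, independent of $P$, such that the following hold together with probability at least $1/2$.*

*(a) There are at most $K$ probes, and they lie in the convex hull of $P$.*

*(b) The tour has $\ell_1$ length $\tilde O(d^2(k+k^2/M^{3/2}))$.*

*(c) With $V_i=I/T+\sum_x\pi(x)\phi_i(x)^{\otimes2}$, every $s\in P$ satisfies $\sum_i\sqrt{d_i}\,\|\phi_i(s)\|_{V_i^{-1}}\le w$.*

*Proof.* **Part (a).** We have $m_n\ge\frac12\min\{n,(r^2n/d)^p\}$ and $n=\tilde O(kd)$. So the number of groups at level $n$ is
$$n/m_n\le2+2n^{1-p}(d/r^2)^p=\tilde O(1+dk/M).$$
Each group has $(q+1)R=\tilde O(d)$ probes, which gives $K$.

At most $2NR$ Gaussian coordinates are drawn. With probability at least $7/8$, all lie in $[-b,b]$. A probe is an affine combination of its group with coefficients $1/m_n+\tau_n(l/q)(u_a-\bar u)$, where $\bar u$ is the mean coordinate of $u$. On this event the coefficients are nonnegative.

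**Part (b).** Let $z_n$ be the mean of $s^1,\dots,s^n$, and let $x$ be a probe of level $n$. Each coordinate of $x-z_n$ has second moment at most $1/m_n+\tau_n^2m_n\le2/m_n$. The first term comes from the random group and the second from the Gaussian step. Thus $\mathbb E\|x-z_n\|_1\le k\sqrt{2/m_n}$.

Including the move into the level, its expected length is $\tilde O(k+dk\,n/m_n^{3/2})$. If $q\ge2$, then $3p/2<1$ and
$$n/m_n^{3/2}\le3+3n^{1-3p/2}(d/r^2)^{3p/2}=\tilde O(1+dk/M^{3/2}).$$
If $q=1$, then $n/m_n^{3/2}\le n/m_n\le4d$. Summing over levels and applying Markov's inequality gives (b) with probability at least $3/4$.

**Part (c).** There are at most $2N$ groups, so Lemma 2 holds for all of them with probability at least $7/8$. Summing it over the groups of level $n$ gives $V_i\succeq W_{i,n}/(nE_n)$, where $E_n\ge1$ and
$$E_n=\tilde O\big(\tau_n^{-2q}/m_n\big)=\tilde O\big(m_n^{2q-1}\big)=\tilde O\big(\max\{1,r^2n/d\}\big).\tag{3}$$

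Fix $s\in P$. Assign criterion $i$ to the first level $n$ with $\|\phi_i(s)\|_{W_{i,n}^{-1}}<1$. Such a level exists because $F_N(s)<1$. Let $I_n$ be the set assigned to level $n$.

For $n\ge2$, Lemma 1 gives $|I_n|\le F_{n/2}(s)\le2B/n$. The bound $2B/n$ also holds for $n=1$, since $k\le B$. Lemma 1 further gives $\sum_{i\in I_n}\|\phi_i(s)\|^2_{W_{i,n}^{-1}}\le B/n$. By Cauchy–Schwarz and (3),
$$\sum_{i\in I_n}\sqrt{d_i}\,\|\phi_i(s)\|_{V_i^{-1}}\le\sqrt{B\,E_n\min\{D,\,2dB/n\}}=\tilde O(rD).\tag{4}$$
Summing over the $1+\log_2N$ levels proves (c). $\square$

Inequality (4) explains the choice of group sizes. Later levels need longer lists, but they serve fewer criteria of any one state, so they can be compressed more.

#### 4.2.2 Main Regret Guarantee

**Theorem 4 (Regret of Barycentric Elimination).** *Let the features have degree at most $q$, let $L$ be $\kappa$-unimodal, and let $T\ge d^4k^2$. For any dependency graph and any $r\ge1$, Algorithm 1 satisfies*
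$$\mathbb E\,\mathsf{Pred}=\tilde O(\kappa rD\sqrt T),\qquad \mathsf{Move}=\tilde O\Big(d^2\Big(k+\frac{k^2}{M^{3/2}}\Big)\Big),\qquad \mathsf{Sw}=\tilde O\Big(d^2\Big(1+\frac kM\Big)\Big).$$
*In particular, for quadratic features and convex $L$, the choice $r=1$ gives*
$$\mathbb E\,\mathsf{Reg}=\tilde O\Big(\sqrt T\sum_id_i+\lambda d^2k^{3/2}\Big).$$

*Proof.* **1. Movement.** There are at most $2+\log_2T$ phases, and each follows one tour. Lemma 3 bounds the movement and the switches.

**2. Prediction.** Let $G_i$ be the identity plus the Gram matrix of the features of criterion $i$ observed in a phase. Theorem 2 of Abbasi-Yadkori et al. (2011) gives, with probability $1-\delta$ and simultaneously for all sample sizes up to $T$,
$$\|\hat\theta_i-\theta_i\|_{G_i}\le1+\sqrt{2\log(1/\delta)+d_i\log(1+T)}.\tag{5}$$
Take $\delta=1/(kT^2)$, so that the right side is at most $\beta\sqrt{d_i}$. Then (5) holds for all criteria and completed phases except with probability $1/T$. The exception adds at most $2k$ to the expected regret.

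A completed phase has $T_\ell\le T$, so $G_i\succeq T_\ell V_i$. Lemma 3(c) then gives $|\hat L_\ell-L|\le\varepsilon_\ell$ on $P_\ell$. Hence $s^*$ is never eliminated, and every state in $P_{\ell+1}$ has gap at most $4\varepsilon_\ell$. By Lemma 3(a) and unimodality, the probes of phase $\ell+1$ have gap at most $4\kappa\varepsilon_\ell$.

Phase $\ell$ lasts at most $T_\ell+K\le2T_\ell$ rounds. Therefore
$$\mathsf{Pred}\le4kK+\sum_{\ell:\,T_\ell\le T}16\kappa\beta w\sqrt{T_\ell}=\tilde O(d^2k^2+\kappa rD\sqrt T).$$
The assumption on $T$ absorbs the first term. $\square$

### 4.3 Minimax Lower Bound

The hard instances have a flat valley shaped like a simplex, with a small dip toward one unknown vertex. The valley is placed so that every direction inside it moves many knobs. Let $\Sigma_n=\{x\in\mathbb R^n_{\ge0}:\sum_ax_a=1\}$.

We use the following form of Kashin's theorem (Litvak et al., 2005). There are absolute constants $C_0\in\mathbb N$ and $c_0>0$ such that, for every $n$, some $H\in\{\pm1\}^{C_0n\times n}$ satisfies
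$$\operatorname{avg}_i|(Hx)_i|\ge c_0\|x\|_2\qquad\text{for all }x\in\mathbb R^n.\tag{6}$$

**Lemma 5 (Valleys).** *For all large $k$, there are an integer $n$, a number $A$, an affine map $\sigma:\Sigma_n\to\mathcal S$ and a convex quadratic $\Pi\ge0$ such that:*

*(i) the first $n$ coordinates of $\sigma(x)$ are $x$, and $\|\sigma(x)-\sigma(x')\|_1\ge A\|x-x'\|_2$;*

*(ii) $\Pi$ vanishes on $\sigma(\Sigma_n)$, and every $s\in\mathcal S$ is within $\ell_1$ distance $k^3\sqrt{\Pi(s)}$ of that set.*

*We can have $n,A=\Omega(k)$, with $\Pi$ a total loss that uses at most one feature per criterion. Alternatively, we can have $n,A\ge k^{1-o(1)}$, with $\Pi$ a total loss in the pairwise quadratic basis of a graph of maximum degree 6. In both cases, features and parameters have norm at most $1/2$.*

*Proof.* In both constructions, $\Pi$ is a multiple of a sum of squared affine *residuals*. Let $\omega$ be the largest absolute residual at $s$.

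**Dense graph.** Take $n=\lfloor k/(C_0+1)\rfloor$ and $\sigma(x)=(x,(\mathbf 1+Hx)/2,0)$. Then (6) gives (i). Give criterion 1 the residual $\sum_{a\le n}s_a-1$. Give each criterion $i>n$ the residual $s_i-\sigma_i(s_1,\dots,s_n)$, extending $\sigma$ by its formula. Let $\Pi$ be $k^{-3}$ times the sum of squares. Each term is at most $1/k$, so the norm bounds can be met.

Some $x\in\Sigma_n$ is within $\ell_1$ distance $\omega$ of $(s_1,\dots,s_n)$. Then $\|s-\sigma(x)\|_1\le2k\omega$, which gives (ii).

**Bounded degree.** Let $H_0$ satisfy (6) in dimension $n_0$. Let $H$ be its $j$th tensor power and $n=n_0^j$. Then $H$ satisfies (6) with constant $c_0^j$. To see this, write $H=H_0\otimes H'$ and split $x$ into $n_0$ blocks $x^{(a)}$. By (6), Jensen's inequality and induction,
$$\operatorname{avg}|Hx|\ge c_0\operatorname{avg}_{i}\big\|\big((H'x^{(a)})_{i}\big)_a\big\|_2\ge c_0\big\|\big(\operatorname{avg}|H'x^{(a)}|\big)_a\big\|_2\ge c_0^j\|x\|_2.$$

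Compute $Hx$ by applying $H_0$ along one tensor index at a time, and compute $\sum_ax_a$ as well. This takes $O(jn_0C_0^jn)$ gates, each a copy or a signed sum of two earlier values, with fan-out at most two. Take $j=\lceil\sqrt{\log k}\rceil$ and the largest $n_0$ for which inputs and gates number at most $k$. Then $n$ and $c_0^jn$ are $k^{1-o(1)}$.

Any two nodes of this circuit are joined by at most one directed path. So every gate computes a form with coefficients in $\{0,\pm1\}$, and its value $g$ lies in $[-1,1]$ on $\Sigma_n$. Let $\sigma(x)$ list the inputs, the numbers $(1+g)/2$, and zeros as padding. This gives (i).

The residuals are the error in each gate's defining equation, the value of the sum gate minus one, and the padding knobs. Joining knobs that share a residual gives a graph of degree at most 6. Let $\Pi$ be a small constant times the sum of squares. Each of its monomials belongs to the pairwise quadratic basis of some criterion.

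By uniqueness of paths, each stored gate value is within $k\omega$ of the value computed exactly from $s_1,\dots,s_n$. In particular, $|\sum_{a\le n}s_a-1|\le(k+1)\omega$. Thus $s$ is within $O(k^2\omega)$ of $\sigma(\Sigma_n)$, which gives (ii). $\square$

**Theorem 6 (Movement Lower Bound).** *Fix $q\ge2$. There are $c,C>0$ such that the following holds for $k\ge C$, $T\ge k^C$ and $1\le r\le k^q$. For some features of degree at most $q$ with $d\le2$, any algorithm with $\mathbb E\,\mathsf{Pred}\le rk\sqrt T$ on all 2-unimodal instances has, on one of them,*
$$\mathbb E\,\mathsf{Move}\ge c\,\frac{k^2}{M^{3/2}}-Ck,\qquad \mathbb E\,\mathsf{Sw}\ge c\,\frac kM-1.$$
*With $c$ replaced by $k^{-o(1)}$, the same holds on a graph of maximum degree 6 with $d\le16$. For $q=2$, the features on that graph are the pairwise quadratic basis.*

*Proof.* **1. Instances.** Take either valley of Lemma 5 and independent standard Gaussian noise. Put $\varepsilon=8rk/\sqrt T$ and
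$$L_0=\Pi,\qquad L_a=\Pi-\varepsilon s_a^q\quad(1\le a\le n).$$
The last term belongs to criterion $a$, which receives the feature $s_a^q/2$ if it lacks that monomial. For large $C$, the norm constraints hold.

The loss $L_0$ is convex. The gap of $L_a$ is $\Pi+\varepsilon(1-s_a^q)$, a sum of two nonnegative quasi-convex functions, so $L_a$ is 2-unimodal. Write $\mathbb P_a$ for the law of the interaction under $L_a$.

Let $\sigma(x_t)$ be a point of the valley nearest to $s_t$, chosen as a function of $s_t$. Call round $t$ *close* if $\|s_t-\sigma(x_t)\|_1\le\zeta:=k^{-2q-3}$. Every other round has $\Pi(s_t)\ge\zeta^2k^{-6}$. So under $\mathbb P_0$, the expected fraction of rounds that are not close is at most $rk^7/(\zeta^2\sqrt T)\le\zeta$.

**2. Many coordinates must be raised.** Set
$$h=\Big(\frac n{1000\,r^2k^2}\Big)^p=\frac1M\Big(\frac n{1000k}\Big)^p.$$
Let $\nu_a$ be the first close round with $x_{t,a}>h$, or $T+1$ if there is none. Consider the event
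$$\mathcal E_a=\Big\{\nu_a=T+1\ \text{ and }\ \sum_ts_{t,a}^q\le T/2\Big\}.$$
On $\mathcal E_a$, the prediction regret for $L_a$ is at least $\varepsilon T/2=4rk\sqrt T$. Hence $\mathbb P_a(\mathcal E_a)\le1/4$.

This event is determined by the algorithm's randomness and the observations before round $\nu_a$. The relative entropy of these data under $\mathbb P_0$ with respect to $\mathbb P_a$ is
$$\mathrm{KL}_a=\frac{\varepsilon^2}2\,\mathbb E_0\sum_{t<\nu_a}s_{t,a}^{2q}.$$
In a close round before $\nu_a$, we have $s_{t,a}^{2q}\le h^{2q-1}x_{t,a}+2q\zeta$. Since $\sum_ax_{t,a}=1$,
$$\operatorname{avg}_a\mathrm{KL}_a\le32r^2k^2\Big(\frac{h^{2q-1}}n+(2q+1)\zeta\Big)\le\frac18$$
for large $k$. Pinsker's and Jensen's inequalities give $\operatorname{avg}_a\mathbb P_0(\mathcal E_a)\le1/2$. By Markov's inequality,
$$\operatorname{avg}_a\mathbb P_0\Big(\sum_ts_{t,a}^q>T/2\Big)\le2\Big(\frac1n+2\zeta\Big)\le\frac14.$$
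So the number $Z$ of indices with $\nu_a\le T$ satisfies $\mathbb E_0Z\ge n/4$.

**3. Raising them takes a long path.** For $x,x'\in\Sigma_n$, Cauchy–Schwarz gives
$$\sum_a\big|x_a^{3/2}-x_a'^{\,3/2}\big|\le\frac32\sum_a\sqrt{x_a+x'_a}\;|x_a-x'_a|\le3\|x-x'\|_2.$$
List the times $\nu_a\le T$ as $t_1\le\dots\le t_Z$. Along this list, $Z$ different coordinates exceed $h$, and initially $\sum_ax_{t_1,a}^{3/2}\le1$. Using Lemma 5(i) and the closeness of these rounds,
$$Zh^{3/2}\le1+3\sum_{l<Z}\|x_{t_{l+1}}-x_{t_l}\|_2\le1+\frac3A(\mathsf{Move}+2n\zeta).$$
Hence $\mathbb E_0\mathsf{Move}\ge Anh^{3/2}/12-A/3-1$. Here $A\le k$, because the cube has diameter $k$.

Finally, $x_t$ takes at most $\mathsf{Sw}+1$ values, each of total mass one. Thus $Zh\le\mathsf{Sw}+1$ and $\mathbb E_0\mathsf{Sw}\ge nh/4-1$. Substituting $h$, $n$ and $A$ completes the proof. $\square$

**Corollary 7 (Minimax Regret).** *Fix $q\ge2$. Let $k\ge C$, $T\ge k^C$ and $0\le\lambda\le T$. The minimax value of $\mathbb E\,\mathsf{Reg}$ over 2-unimodal instances with known features of degree at most $q$ and $d\le2$ is*
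$$\tilde\Theta\big(k\sqrt T+\Psi+\lambda k\big),\qquad\Psi=(kT)^{\frac3{4q+4}}\,(\lambda k^2)^{\frac{2q-1}{2q+2}}.$$
*For $q=2$, $\Psi=k^{5/4}\lambda^{1/2}T^{1/4}$.*

*Proof.* For $\lambda>0$, the value $r_*=\Psi/(k\sqrt T)$ solves $rk\sqrt T=\lambda k^2/M^{3/2}$. Theorem 4 with $r=\max\{1,r_*\}$ gives the upper bound.

The lower bound $\Omega(k\sqrt T)$ is the standard two-point bound, applied to each of the criteria $\mu_i=\pm s_i/(2\sqrt T)$. For $\Omega(\lambda k)$, take $\mu_i=\pm s_i$ with the optimal vertex at distance at least $k/2$ from $s_0$. Then either $\mathsf{Move}\ge k/4$ or $\mathsf{Pred}\ge kT/4$.

It remains to treat $\Psi\ge C'(k\sqrt T+\lambda k)$ for a large constant $C'$. In that case $r_*\ge1$ and $M^{3/2}\le k/C'$ at $r=r_*$, so also $r_*\le k^q$. By Theorem 6, an algorithm whose expected regret never exceeds $\Psi$ has $\lambda\,\mathbb E\,\mathsf{Move}\ge c\Psi-C\lambda k\ge c\Psi/2$ on some instance. $\square$

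**Comparison to Asynchronous Updates.** Take $q=2$, $T=k^C$, $\lambda=\sqrt T$ and $r=k^{1/4}$ in Theorem 6. On a graph of degree 6 with the pairwise quadratic basis, every algorithm has worst-case regret at least $k^{5/4-o(1)}\sqrt T$. The asynchronous bound of CMM would be $\tilde O(k\sqrt T)$. That bound therefore requires a real restriction on the instance, and no choice of regularization secures it for the whole basis.

**Convex State Sets.** The proof of Theorem 4 applies to any compact convex subset of the cube. If the state set is the valley itself, the hard losses reduce to $-\varepsilon s_a^q$. So on convex state sets, the trade-off is already tight for quasi-convex losses, that is, for $\kappa=1$.

## 5 Exploiting Convexity

### 5.1 Interior Optima

In the hard instances, many knobs sit at the end of their range at the optimum. For quadratics, the penalty disappears when no knob does.

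**Theorem 8 (Quadratics with an Interior Optimum).** *Let $q=2$, and suppose that $L$ has a minimizer in $[\rho,1-\rho]^k$ for a known $\rho\in(0,1/2]$. On any dependency graph, a variant of Algorithm 1 makes $\tilde O(d^2)$ switches and satisfies*
$$\mathbb E\,\mathsf{Reg}=\tilde O\big(\rho^{-2}D\sqrt T+(1+\lambda)\,d^2k\big).$$

*Proof.* Since $s^*$ is interior, $\operatorname{gap}(s)=\|s-s^*\|_Q^2$ on all of $\mathbb R^k$ for some $Q\succeq0$.

Start from $P_0=[\rho,1-\rho]^k$. Let $m_n$ be the largest power of two not exceeding $\max\{1,n/d\}$, and use the longer step $\tau_n=\rho/(b\sqrt{m_n})$. Each level has at most $2d$ groups, so $K=\tilde O(d^2)$. This bounds the switches and the movement.

Given the groups, each coordinate of $X(u)-\bar s$ is Gaussian with standard deviation at most $\rho/b$. So all probes lie in the cube with probability at least $7/8$. Lemma 2 still applies, and (3) becomes $E_n=\tilde O(\rho^{-4}\max\{1,n/d\})$. Then (4) gives Lemma 3(c) with $w=\tilde O(D/\rho^2)$, with probability at least $7/8$. Redraw until both properties hold.

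The probes may now leave the convex hull of $P$. However, $\tau_n^2\le1/m_n$, so for $0\le t\le1$,
$$\mathbb E_u\operatorname{gap}(X(tu))=\|\bar s-s^*\|_Q^2+t^2\tau_n^2\sum_a\|s^a-\bar s\|_Q^2\le\frac1{m_n}\sum_a\operatorname{gap}(s^a).$$
Conditioning on a successful draw at most doubles this expectation. The number of rounds allotted to each probe does not depend on the draw. The prediction analysis of Theorem 4 therefore holds in expectation, with $2$ in place of $\kappa$. $\square$

### 5.2 Arbitrary Features

As $q$ grows, the lower bound on movement approaches $k^2$. Unimodality alone is thus of little use for general features. Exact convexity still gives a trade-off, through a damped form of the algorithm of CMM.

**Theorem 9 (Damped Optimism).** *Let the features be continuous and let $L$ be convex. For every $r\ge1$, some algorithm has $\mathbb E\,\mathsf{Pred}=\tilde O(rD\sqrt T)$ and $\mathsf{Move}=\tilde O(k+kD/r)$.*

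*Proof.* Compute $G_i$ and $\hat L$ from all data so far, and let $\operatorname{wid}(s)=\beta\sum_i\sqrt{d_i}\|\phi_i(s)\|_{G_i^{-1}}$. By (5), $|\hat L-L|\le\operatorname{wid}$ at all times, except with probability $1/T$.

Start with $x=s_0$ and $g=2k$. While $g>1/T$, let the candidate $y$ minimize $\hat L-\operatorname{wid}$ over $(1-1/r)x+\mathcal S/r$, and proceed as follows.

- If $\operatorname{wid}(y)\le g/(4r)$, set $x\leftarrow y$ and $g\leftarrow(1-1/(2r))g$.
- Otherwise, play $y$ until some $\det G_i$ has doubled.

Once $g\le1/T$, play $x$ for the remaining rounds.

Suppose $\operatorname{gap}(x)\le g$. Comparing $y$ with $(1-1/r)x+s^*/r$ and using convexity gives
$$\operatorname{gap}(y)\le(1-1/r)g+2\operatorname{wid}(y).$$
So the first case preserves $\operatorname{gap}(x)\le g$, and the second has $\operatorname{gap}(y)\le(4r+2)\operatorname{wid}(y)$. Until a determinant doubles, widths shrink by at most a factor $\sqrt2$. By Cauchy–Schwarz and the determinant bound used in Lemma 1, the current widths of the played states sum to $\tilde O(D\sqrt T)$. This bounds the prediction regret.

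There are $O(r\log(2kT))$ steps of the first kind and $O(D\log(1+T))$ of the second. Consecutive candidates lie in a common cube of side $1/r$, so they are within $k/r$ of each other. This bounds the movement. $\square$

For bounded $d$ and $r=k$, convex losses thus need movement only $\tilde O(k)$. At the same regret, 2-unimodal cubics need $\tilde\Omega(k^{11/10})$ by Theorem 6. The two classes are therefore provably different.

## 6 Limitations

Our lower bounds use losses that are unimodal but not convex. For convex quadratics whose optimum is on the boundary, we place the movement exponent at optimal regret between $1$ and $3/2$, and we do not determine it. The lower bounds require $T$ to be at least a fixed power of $k$, and they lose a factor $k^{o(1)}$ on bounded-degree graphs. We have not optimized the dependence of movement on $d$. Like the optimistic step of CMM, the greedy step in our algorithm is a non-convex problem, and we make no claim about running time.

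## 7 Conclusion

Continuous knobs let a learner study many configurations from near their average. For unimodal losses, the degree of the features determines how much this saves, and the sparsity of the dependency graph does not change the exponent. For quadratic criteria, it reduces the movement needed for optimal regret from $k^2$ to $k^{3/2}$, and to $k$ when the optimum is interior.
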